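# On the dimension of the index set in linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the dimension $m$ of the index set of a semi-infinite programming (SIP) problem with linear constraints can be lowered by adding decision variables. The reformulations considered are exact, convex and strictly feasible. We prove: (a) if the index set has positive volume and the slack functions include all quadratic polynomials, then no linear $C^2$ or convex $C^3$ reformulation has a smaller index dimension, however many variables are added; (b) if the problem is strictly feasible and its data are formulas in analytic functions of one variable, then dimension $\kappa+1$ suffices near any feasible point whose attainers satisfy linear independence, have finite multiplicity and have Hessian corank at most $\kappa$; and (c) if, in addition, the coefficient functions span all quartic polynomials and an interior attainer has corank $\kappa$, then $\min\{m,\kappa+1\}$ is the least local dimension among linear analytic reformulations.

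**Keywords** Semi-infinite programming · Index set · Extended formulation · Attainer · Radon transform

## 1 Introduction

This paper concerns the SIP problem

$$\min\{f(x):x\in X\},\qquad X=\{x\in R^n: s(x,v)\ge 0,\ \forall\, v\in V\}, \tag{1.1}$$

in which the index set $V=\{v\in R^m:c(v)\le0\}$ is compact and the slack function

$$s(x,v)=a_0(v)+\sum_{i=1}^n x_ia_i(v)$$

has continuous coefficients. The zeros of $s(x,\cdot)$ in $V$ are the *attainers* of the feasible point $x$.

The dimensions $n$ and $m$ affect numerical methods very differently. Discretization needs a grid on $V$, and exchange and reduction methods need global minimization over $V$ [10,20]. The smoothing Newton method of Ling, Ni, Qi and Wu [12] needs integrals over $V$. Those authors solved problems with up to 2000 variables but only with $m\le2$, and they expressed the hope of reaching index sets of high dimension.

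This asymmetry suggests trading index dimension for decision variables. Sometimes this works. The unit ball of $R^n$ has an $(n-1)$-dimensional family of supporting half-spaces, but it is also the projection of the set

$$\sum_{i=1}^n y_i\le1,\qquad y_i-2\omega x_i+\omega^2\ge0,\quad \forall\,\omega\in[-1,1],\ i=1,\dots,n.$$

We call such a description a *lift*, and this one has dimension one. A lift of $X$ reformulates (1.1) for every objective function.

Lifts have been studied extensively for finite products of cones, following Yannakakis [21] and Gouveia, Parrilo and Thomas [8]. Fawzi [7] proved that the positive semidefinite cone $S^3_+$ has no second-order cone lift. Averkov [1] proved that $S^{m+1}_+$ has no lift by blocks $S^m_+$, and Saunderson [17] treated blocks without long chains of faces. These arguments do not apply to semi-infinite constraints, since a single constraint on an interval can have arbitrarily long chains of faces. On the positive side, Helton and Nie [9] gave semidefinite lifts of compact convex semialgebraic sets under boundary curvature conditions. Scheiderer gave second-order cone lifts of closed convex semialgebraic sets in the plane [18] and, under smoothness and curvature conditions, in any dimension [19]. To our knowledge, the least index dimension of a semi-infinite lift has not been determined before.

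We prove three results. All lifts are required to satisfy the Slater condition, so that their KKT systems are valid.

(a) *In general no reduction is possible.* Suppose that $V$ has positive volume and that every polynomial of degree at most two is a slack function. Then every linear $C^2$ lift, and every convex $C^3$ lift, has dimension at least $m$ (Theorem 5.1). Thus the index dimensions form a strict hierarchy. The same bound for $S^{m+1}_+$ contains the quoted results of [1,7].

(b) *For explicit data, the degeneracy of the attainers bounds the dimension.* Suppose that (1.1) is strictly feasible and that its data are elementary in the sense of Sect. 3. Suppose also that the attainers of $\bar x$ satisfy linear independence and have finite multiplicity and corank at most $\kappa$. Then $X$ has, near $\bar x$, an analytic lift of dimension $\kappa+1$, whatever the value of $m$. The lift is global if $X$ is bounded and these conditions hold throughout $X$ (Theorem 4.1). For nondegenerate attainers the dimension is one.

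(c) *This bound is exact.* If moreover $a_1,\dots,a_n$ span all polynomials of degree at most four and an interior attainer has corank $\kappa$, then the least dimension of a local analytic lift is $\min\{m,\kappa+1\}$ (Corollary 5.2).

Section 2 defines lifts. Section 3 decomposes nonnegative functions into nonnegative functions of few variables, and Sect. 4 uses this to prove (b). The lower bounds are proved in Sect. 5. Section 6 gives examples and tests the assumptions, and Sect. 7 lists open questions.

We use the following notation. A box is a product of compact intervals of positive length, $\|\cdot\|$ is the Euclidean norm, and $|E|$ is the measure of $E$. The unit sphere $\mathbb S\subset R^m$ carries its uniform probability measure. Analytic means real analytic. The constant $C$ may change from line to line.

## 2 A lifted reformulation

**Definition 2.1** A *lift of dimension* $k\ge1$ of a convex set $X\subset R^n$ is a representation

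$$X=\pi(Z),\qquad Z=\{z\in R^N:h(z,\omega)\ge0,\ \forall\,\omega\in\Omega\}, \tag{2.1}$$

where $\pi$ is affine, $\Omega\subset R^k$ is compact, $h$ is affine in $z$, and some $\hat z$ satisfies $h(\hat z,\cdot)>0$ on $\Omega$. The lift is *smooth* if the coefficients of $h$ are $C^2$ near $\Omega$. It is *analytic* if they are analytic near $\Omega$ and $\Omega$ is semianalytic, for instance a finite union of boxes.

There is no restriction on $N$. Finitely many families of constraints, with index sets of dimension at most $k$, can be merged by placing these sets disjointly in $R^k$. An ordinary affine inequality is a family indexed by one point. Affine equations can be eliminated, so we allow them and require strict feasibility on their solution set. We always include the trivial constraint $1\ge0$.

The next two lemmas are standard. The second is the construction of Balas [2], used as in [9].

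**Lemma 2.1** *For a smooth lift, every affine function $\ell\ge0$ on $Z$ can be written as $\sum_{j=1}^{N+1}\lambda_jh(\cdot,\omega_j)$ with $\lambda_j\ge0$ and $\omega_j\in\Omega$.*

*Proof* The functions $h(\cdot,\omega)$ form a compact set and are positive at $\hat z$. Hence they generate a closed convex cone. If $\ell$ were outside it, some linear functional would be nonnegative on the cone and negative at $\ell$. After adding a small multiple of evaluation at $\hat z$, we may assume that this functional is positive at the constant $1$. It is then a positive multiple of evaluation at a point of $Z$, a contradiction. Carathéodory's theorem bounds the number of terms. □

**Lemma 2.2** *If finitely many bounded convex sets $X_i$ have analytic lifts of dimension $k$, then so does their convex hull.*

*Proof* In the constraints and the projection of the $i$th lift, multiply the constant terms by a new variable $\tau_i\ge0$. Impose $\sum_i\tau_i=1$ and let $x$ be the sum of the projections. The $i$th summand lies in $\tau_iX_i$. This holds also for $\tau_i=0$, since $X_i$ is bounded and so recession directions of its lift project to zero. A positive combination of the strictly feasible points is strictly feasible. □

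## 3 Elementary functions

We describe formulas by one new variable for each operation, as in factorable programming [14].

**Definition 3.1** Finitely many analytic germs at $\bar w\in R^m$ are *elementary* if they occur, together with $w_1,\dots,w_m$, among the coordinates of an analytic germ $y(w)\in R^M$ satisfying

$$E_i(y):=b_i^Ty-\phi_i(y_{l(i)})=0,\qquad i=1,\dots,M-m. \tag{3.1}$$

Here each $\phi_i$ is an analytic function of one variable, and the gradients $\nabla E_i(y(\bar w))$ are linearly independent.

Locally, (3.1) defines exactly the graph $\{y(w)\}$. Concatenating systems shows that elementary germs can be joined into tuples and composed. The inverse of an elementary local diffeomorphism is elementary, since it has the same graph. Affine combinations and analytic functions of one variable need one further equation each, and products follow from $4ab=(a+b)^2-(a-b)^2$. In particular, every nonsingular formula in arithmetic operations, roots, exponentials, logarithms and trigonometric functions is elementary. This covers the constraints of all test problems in [12].

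The following decomposition resembles Kolmogorov's superposition formula [11]. What matters here is that the outer functions are nonnegative and lie in a fixed finite-dimensional space.

**Proposition 3.1** *Let $\mathcal F$ be a finite-dimensional space of elementary germs at $0$, and let $S_0\in\mathcal F$ satisfy $\nabla S_0(0)=0$ and $\nabla^2S_0(0)\succ0$. For $S\in\mathcal F$ near $S_0$, let $e(S)$ be the local minimum value of $S$ near $0$. Then there are analytic germs $t_1,\dots,t_J$ vanishing at $0$, a number $\delta>0$, and a finite-dimensional space $L\ni1$ of functions analytic near $[-\delta,\delta]$, such that*

$$S(w)=e(S)+\sum_{j=1}^Jh_j^S(t_j(w)) \tag{3.2}$$

*for $S$ near $S_0$ and $w$ near $0$. The functions $h_j^S\in L$ are nonnegative on $[-\delta,\delta]$ and depend analytically on $S$.*

*Proof* Take a system (3.1) for a basis of $\mathcal F$, and translate it so that $y(0)=0$. Then $S(w)=\ell_S(y(w))$, where the affine function $\ell_S$ depends linearly on $S$. Let $\bar y$ be the image of the minimizer of $S$. There are multipliers $\lambda_i$ with

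$$\nabla\ell_S=\sum_i\lambda_i\nabla E_i(\bar y).$$

Both $\bar y$ and $\lambda$ are analytic in $S$. Put $\bar t_i=\bar y_{l(i)}$ and

$$B_i(t)=\phi_i(t)-\phi_i(\bar t_i)-\phi_i'(\bar t_i)(t-\bar t_i).$$

For $y=y(w)$ and $\Delta=y-\bar y$, the equations (3.1) give

$$\nabla E_i(\bar y)^T\Delta=B_i(y_{l(i)}),\qquad S(w)-e(S)=\sum_i\lambda_iB_i(y_{l(i)}). \tag{3.3}$$

Let $d_i=\lambda_i\phi_i''(\bar t_i)/2$. Expanding the second identity to second order shows that, for $S=S_0$, the form $\sum_id_i\Delta_{l(i)}^2$ is positive definite on the tangent space of the graph. By Finsler's lemma we can fix a small $\varepsilon>0$ and a large $\rho$ such that

$$Q_S(\Delta)=\sum_i(d_i-\varepsilon)\Delta_{l(i)}^2+\rho\sum_i\big(\nabla E_i(\bar y)^T\Delta\big)^2$$

is positive definite on $R^M$ for $S=S_0$. By (3.3),

$$S(w)-e(S)=Q_S(\Delta)+\sum_i\psi_i(y_{l(i)}),$$

where

$$\psi_i(t)=\lambda_iB_i(t)-(d_i-\varepsilon)(t-\bar t_i)^2-\rho B_i(t)^2=\varepsilon(t-\bar t_i)^2+O(|t-\bar t_i|^3).$$

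The estimate is uniform in $S$. Hence $\psi_i\ge0$ on a fixed interval $[-\delta,\delta]$ for $S$ near $S_0$. Moreover, $\psi_i$ lies in the span $L$ of all products of two of the functions $1,t,\phi_1(t),\phi_2(t),\dots$.

It remains to decompose $Q_S$. Take a basis of the symmetric matrices of the form $\{\beta_j\beta_j^T\}$. Its sum is positive definite, so after a congruence we may assume that the sum is $Q_{S_0}$. Then

$$Q_S(\Delta)=\sum_j\gamma_j(S)\big(\beta_j^Ty(w)-\beta_j^T\bar y\big)^2,$$

where the $\gamma_j$ are analytic and positive near $S_0$. We obtain (3.2) with the inner functions $y_{l(i)}(w)$ and $\beta_j^Ty(w)$. □

We now allow degenerate minima. A critical point of an analytic function has *corank* $\kappa$ if the Hessian there has a kernel of dimension $\kappa$. It has *finite multiplicity* if it is isolated among the complex critical points. Corank zero implies finite multiplicity. We need the following form of the Weierstrass preparation theorem.

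**Lemma 3.1** [13, Chap. III] *Let $\Psi(x,\omega)\in R^\kappa$ be analytic near $(\bar x,0)\in R^n\times R^\kappa$, and let $0$ be an isolated complex zero of $\Psi(\bar x,\cdot)$. Then there is an integer $D$ such that every analytic germ at $(\bar x,0)$ has the form $\sum_{|\alpha|\le D}\eta_\alpha(x,\Psi(x,\omega))\,\omega^\alpha$ with analytic germs $\eta_\alpha$.*

**Proposition 3.2** *Let $s(x,w)$ be affine in $x$ with coefficients that are elementary at $w=0$. Suppose that $s(\bar x,\cdot)$ has a local minimum at $0$ with value zero, corank $\kappa$ and finite multiplicity. Let $U$ be a neighborhood of $0$. Then there are a neighborhood $U'\subset U$ of $0$, a box $\Omega\subset R^{\kappa+1}$, maps $\tau_j:U'\to\Omega$, and a finite-dimensional space $L'$ of functions analytic near $\Omega$, with the following property. If $x$ is near $\bar x$ and $s(x,\cdot)\ge0$ on $U$, then*

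$$s(x,w)=\sum_{j=1}^Jh_j(\tau_j(w)),\quad\forall\,w\in U', \tag{3.4}$$

*for some $h_j\in L'$ that are nonnegative on $\Omega$. If $s(x,\cdot)>0$ on $U$, the $h_j$ can be taken positive on $\Omega$.*

*Proof* Choose linear coordinates $w=(w',w'')$ in which the kernel of the Hessian is $R^\kappa\times\{0\}$. For $\omega\in R^\kappa$ put

$$S_{x,\omega}(w)=s(x,w)+\|w'-\omega\|^2.$$

These germs lie in a finite-dimensional space $\mathcal F$ of elementary germs, and $S_{\bar x,0}$ has a positive definite Hessian at $0$. Apply Proposition 3.1, write $e(x,\omega)=e(S_{x,\omega})$, and add $e/J$ to each outer function. This gives an analytic map $(x,\omega)\mapsto h^{x,\omega}\in L^J$ with

$$\Sigma h^{x,\omega}=S_{x,\omega},\qquad h_j^{x,\omega}\ge e(x,\omega)/J\ \text{ on }[-\delta,\delta], \tag{3.5}$$

where $\Sigma h=\sum_jh_j\circ t_j$. If $s(x,\cdot)$ is nonnegative (positive) on $U$, then $e(x,\omega)$ is nonnegative (positive) for $(x,\omega)$ in a fixed neighborhood of $(\bar x,0)$. This settles the case $\kappa=0$.

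For $\kappa\ge1$ we make the dependence on $\omega$ polynomial. The minimizer $\bar w=\bar w(x,\omega)$ satisfies

$$\nabla_\omega e=2(\omega-\bar w'),\qquad\nabla_ws(x,\bar w)=(\nabla_\omega e,0).$$

These identities persist for small complex $\omega$. If $\nabla_\omega e(\bar x,\omega)=0$, then finite multiplicity gives $\bar w=0$, and hence $\omega=0$. Lemma 3.1 therefore applies with $\Psi_i=(\partial e/\partial\omega_i)^3$.

Let $\Sigma^+$ be a linear right inverse of $\Sigma$ on its range. The analytic map $h^{x,\omega}-\Sigma^+S_{x,\omega}$ takes values in $\ker\Sigma$. Apply Lemma 3.1 to its coordinates in a basis of this kernel, replace each $\eta_\alpha(x,\Psi)$ by $\eta_\alpha(x,0)$, and add $\Sigma^+S_{x,\omega}$ back. We obtain $\hat h^{x,\omega}\in L^J$, polynomial in $\omega$ of degree at most $\max\{D,2\}$, such that

$$\Sigma\hat h^{x,\omega}=S_{x,\omega},\qquad\hat h^{x,\omega}-h^{x,\omega}=O(\|\nabla_\omega e\|^3). \tag{3.6}$$

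Suppose that $s(x,\cdot)\ge0$ on $U$, and let $K>0$ bound the Hessian of $e$. Since $\nabla_\omega e(\bar x,0)=0$, on a smaller neighborhood we have

$$0\le e(x,\omega-\nabla_\omega e/K)\le e(x,\omega)-\|\nabla_\omega e\|^2/(2K).$$

Together with (3.5) and (3.6), this yields

$$\hat h_j^{x,\omega}\ge e/J-Ce^{3/2}\ge e/(2J)\quad\text{on }[-\delta,\delta]$$

for $x$ near $\bar x$ and $\omega$ in a small fixed box, because $e(\bar x,0)=0$. Let $\Omega$ be the product of this box and $[-\delta,\delta]$. Put $h_j(\omega,t)=\hat h_j^{x,\omega}(t)$ and $\tau_j(w)=(w',t_j(w))$. Setting $\omega=w'$ in the first identity of (3.6) gives (3.4) on a small fixed neighborhood $U'$. □

## 4 A reduction of the index set

Let $\bar v$ be an attainer of $\bar x$. Suppose that the constraints active at $\bar v$, say $c_1,\dots,c_q$, have linearly independent gradients. Complete $-c_1,\dots,-c_q$ by affine functions to a chart $\Gamma$ with $\Gamma(\bar v)=0$, and put

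$$\chi(w)=\Gamma^{-1}(w_1^2,\dots,w_q^2,w_{q+1},\dots,w_m).$$

This map sends small neighborhoods of $0$ onto neighborhoods of $\bar v$ in $V$. So $s(\bar x,\chi(\cdot))$ has an unconstrained local minimum at $0$. By the corank and multiplicity of $\bar v$ we mean those of this minimum. Corank zero means that strict complementarity and the second-order sufficient condition hold in the lower level problem. This is the usual nondegeneracy assumption of reduction methods [10].

We use the following assumptions.

(A1) The functions $a_0,\dots,a_n$ and the components of $c$ are elementary at every point of $V$.

(A2) Some $\hat x$ satisfies $s(\hat x,\cdot)>0$ on $V$.

(A3) At every attainer of $\bar x$, the gradients of the active $c_j$ are linearly independent, the multiplicity is finite, and the corank is at most $\kappa$.

**Theorem 4.1** *Let* (A1) *and* (A2) *hold.*

(i) *If* (A3) *holds at $\bar x\in X$, then $X\cap B$ has an analytic lift of dimension $\min\{m,\kappa+1\}$ for some box $B$ centered at $\bar x$.*

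(ii) *If $X$ is bounded and* (A3) *holds at every $\bar x\in X$, then $X$ has an analytic lift of dimension $\min\{m,\kappa+1\}$.*

*Proof* The original description is an analytic lift of dimension $m$, so it suffices to construct one of dimension $\kappa+1$.

(i) By (A3) the attainers are isolated, and hence finite in number. For each of them apply Proposition 3.2 to $s(x,\chi(w))$, with $U$ so small that $\chi(U)\subset V$. The coefficients are elementary by (A1) and the closure properties in Sect. 3.

The sets $\chi(U')$ cover a neighborhood of the attainers in $V$. For a small box $B$, we have $s>0$ on $B$ times the rest of $V$. Hence a point $x\in B$ is feasible if and only if, for each attainer, there are $h_j\in L'$ satisfying (3.4) and

$$h_j(\omega)\ge0,\quad\forall\,\omega\in\Omega. \tag{4.1}$$

Take $x$ and the coefficients of all the $h_j$ as variables. The identities (3.4) define an affine subspace of this finite-dimensional space. The conditions (4.1) are finitely many analytic families of linear inequalities, each indexed by a box of dimension at most $\kappa+1$. We add the inequalities defining $B$.

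Finally, $\bar x+\varepsilon(\hat x-\bar x)$ has positive slack and is interior to $B$ for small $\varepsilon>0$. By the last assertion of Proposition 3.2, the lift is strictly feasible.

(ii) Cover the compact set $X$ by finitely many boxes from (i). Then $X$ is the convex hull of the sets $X\cap B$, and Lemma 2.2 applies. □

*Remark* For $\kappa=0$ the new index set is a finite union of intervals. The aggregated constraint of [12] for the lifted problem is then a sum of one-dimensional integrals. Theorem 4.1 is an existence result, however. Its construction uses the attainers, and we do not bound the size of the lift.

## 5 Lower bounds

We say that a convex set $X$ has *property* $(Q_m)$ if there are a compact set $V\subset R^m$ with $|V|>0$, affine functions $\ell_v\ge0$ on $X$, and points $x(\theta,t)\in X$, both continuous in their parameters, such that

$$\ell_v(x(\theta,t))=(\theta^Tv-t)^2,\qquad v\in V,\ (\theta,t)\in\mathbb S\times R. \tag{5.1}$$

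A lift writes the kernel (5.1) as a sum of nonnegative terms, as in [8,21]. The new index used by a term need not depend continuously on $v$, so a direct dimension count is not available. We measure instead how much of $V$ can be served by a small set of new indices.

The first lemma handles arbitrary compact index sets. It adapts Dudley's device [6] of parametrizing a point together with a normal.

**Lemma 5.1** *For every compact $\Omega\subset R^k$ there is a bounded Borel map $\zeta:\Omega\to R^k$ with the following property. Let $\varphi\in C^2(R^k)$ satisfy $\|\nabla\varphi\|,\|\nabla^2\varphi\|\le M$ on $R^k$ and $\varphi\ge0$ on $\Omega$. If $\omega\in\Omega$ and $\varphi(\omega)=0$, then*

$$\varphi(\omega')\le(k+1)M\|\zeta(\omega')-\zeta(\omega)\|^2,\quad\forall\,\omega'\in\Omega.$$

*Proof* Put $D_p(\omega,\omega')=p^T(\omega'-\omega)+\|\omega'-\omega\|^2$ and

$$P(\omega)=\{p:\|p\|\le1,\ D_p(\omega,\omega')\ge0,\ \forall\,\omega'\in\Omega\}.$$

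These sets are compact and convex, they contain $0$, and $P$ has a closed graph. The centroid $\bar p(\omega)$ of $P(\omega)$ in its affine hull is therefore a Borel function of $\omega$. Define $\zeta(\omega)=3\omega-\bar p(\omega)$.

For $p=\nabla\varphi(\omega)/M$, Taylor's formula gives $0\le\varphi(\omega')\le MD_p(\omega,\omega')$ on $\Omega$. So $p\in P(\omega)$. A nonnegative affine function on a compact convex subset of $R^k$ is at most $k+1$ times its value at the centroid. With $\Delta=\omega'-\omega$, it follows that

$$\begin{aligned}\frac{\varphi(\omega')}{(k+1)M}&\le D_{\bar p(\omega)}(\omega,\omega')+D_{\bar p(\omega')}(\omega',\omega)\\&=\Delta^T\big(2\Delta-\bar p(\omega')+\bar p(\omega)\big)\le\|\zeta(\omega')-\zeta(\omega)\|^2.\end{aligned}$$

The last step uses $a^Tb\le\|a+b\|^2$. □

For a bounded Borel set $F\subset R^m$, let $R_F(\theta,t)$ be the $(m-1)$-dimensional volume of $\{v\in F:\theta^Tv=t\}$. The next lemma is a form of the classical smoothing property of the Radon transform. Our use of it follows the high-low idea in incidence geometry [3,16].

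**Lemma 5.2** *For each set $I$ of $m$ positive integers there are numbers $\gamma_l$, $l\in I$, and $C$ such that, for all bounded Borel sets $F$ and all $r>0$,*

$$\int_{\mathbb S}\int_R\Big|R_F(\theta,t)-\sum_{l\in I}\gamma_lR_F(\theta,t+lr)\Big|^2dt\,d\theta\le Cr^{m-1}|F|.$$

*Proof* Choose $\gamma_l$ so that $q(0)=\sum_l\gamma_lq(l)$ for all polynomials $q$ of degree less than $m$. Then $\mu(\xi)=1-\sum_l\gamma_le^{il\xi}$ is bounded and is $O(|\xi|^m)$ at $0$. Hence $|\mu(\xi)|^2\le C|\xi|^{m-1}$ on $R$. The Fourier transform of $R_F(\theta,\cdot)$ at $\xi$ is $\widehat{1_F}(\xi\theta)$. By Plancherel's theorem, the integral is at most

$$Cr^{m-1}\int_{\mathbb S}\int_R|\widehat{1_F}(\xi\theta)|^2|\xi|^{m-1}d\xi\,d\theta.$$

Polar coordinates and Plancherel's theorem in $R^m$ give the bound. □

**Proposition 5.1** *Let $m\ge2$. If $X$ has property $(Q_m)$, then every smooth lift of $X$ has dimension $k\ge m$.*

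*Proof* Consider a smooth lift (2.1). After multiplication by a cutoff function, the coefficients of $h$ are $C^2$ on $R^k$ with compact support.

*Step 1. Factorization.* Let $z(\theta,t)$ be the point of least norm in $Z$ that projects to $x(\theta,t)$. This is a Borel map. By Lemma 2.1, each $\ell_v\circ\pi$ is a nonnegative combination of $N+1$ constraints. For each $K$, the points $v$ together with their representations having multipliers at most $K$ form a compact set, which admits a Borel selection over its projection to $V$.

Take $K$ large, and fix the set of nonzero multipliers. We obtain a Borel set $W\subset V$ with $|W|>0$, an integer $p\ge1$, and Borel maps $\lambda_j:W\to(0,K]$ and $\omega_j:W\to\Omega$, such that

$$(\theta^Tv-t)^2=\sum_{j=1}^p\lambda_j(v)H_j(v;\theta,t),\qquad H_j(v;\theta,t):=h(z(\theta,t),\omega_j(v))\ge0.$$

With $\beta=1/(pK)$, this implies

$$H_j(v;\theta,\theta^Tv)=0,\qquad\max_jH_j(v;\theta,t)\ge\beta(\theta^Tv-t)^2. \tag{5.2}$$

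*Step 2. Transition sets are small.* Put $L=mp$ and $T=\mathbb S\times[-b,b]$, where $b=1+\max_V\|v\|$. Let $r\le1/L$ run through a sequence tending to zero. Let $\mathcal N_j(v,r)$ be the set of $(\theta,t)\in T$ such that

$$H_j(v;\theta,t)<\beta r^2\quad\text{and}\quad H_j(v;\theta,t+lr)>0\ \text{ for some }l\in\{1,\dots,L\}.$$

For fixed $v$ and $j$, its measure tends to zero. Indeed, the sets $\{0<H_j(v;\cdot)<\beta r^2\}$ shrink to the empty set. The remaining points lie in the zero set of $H_j(v;\cdot)$ but outside one of its translates by $-lr$, and their measure tends to zero by continuity of translation in $L^1_{\rm loc}$.

By Egorov's theorem we may shrink $W$, keeping $|W|>0$, so that

$$|\mathcal N_j(v,r)|\le\varepsilon(r)\to0\quad\text{for all }v\in W\text{ and all }j. \tag{5.3}$$

*Step 3. Cells.* Let $G=\{(\theta,t)\in T:\|z(\theta,t)\|\le K'\}$. Call $(\theta,v)\in\mathbb S\times W$ *good* if $(\theta,\theta^Tv+lr)\in G$ for $l=0,\dots,L$. Since $R_W$ is bounded, the other pairs have measure at most $C|T\setminus G|$. Fix $K'$ so large that the good pairs have measure at least $|W|/2$ for every $r$.

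For each $j$, partition $W$ according to the position of $\zeta(\omega_j(v))$ in a grid whose mesh is a small constant times $r$. This gives at most $Cr^{-k}$ Borel cells. By Lemma 5.1, if $v$ and $v'$ lie in the same cell and $(\theta,t)\in G$, then

$$H_j(v';\theta,t)=0\quad\Longrightarrow\quad H_j(v;\theta,t)<\beta r^2. \tag{5.4}$$

By (5.2) and the pigeonhole principle, each good pair has an index $j$ and an $m$-element set $I\subset\{1,\dots,L\}$ such that

$$H_j(v;\theta,\theta^Tv+lr)\ge\beta r^2,\quad\forall\,l\in I. \tag{5.5}$$

There are finitely many choices of $(j,I)$. So one choice serves a Borel set $A$ of good pairs with $|A|\ge c_0$, where $c_0>0$ is independent of $r$.

*Step 4. Counting.* Let $F$ be a nonempty cell for this $j$, and fix $v_F\in F$. Take $(\theta,v)\in A$ with $v\in F$, and put $t=\theta^Tv$. By (5.4) and (5.5),

$$H_j(v';\theta,t+lr)>0\quad\text{for all }v'\in F,\ l\in I.$$

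By (5.2), the hyperplanes $\theta^Tv'=t+lr$, $l\in I$, therefore miss $F$. Also $H_j(v;\theta,t)=0$, so (5.4) gives $H_j(v_F;\theta,t)<\beta r^2$. Hence $(\theta,t)$ belongs to

$$E_F=\{(\theta,t)\in\mathcal N_j(v_F,r):R_F(\theta,t+lr)=0,\ \forall\,l\in I\}.$$

On $E_F$, the expression inside the absolute value in Lemma 5.2 equals $R_F$. Fubini's theorem, the Cauchy–Schwarz inequality and (5.3) give

$$|A\cap(\mathbb S\times F)|\le\int_{E_F}R_F\le C\big(\varepsilon(r)\,r^{m-1}|F|\big)^{1/2}.$$

Sum over the cells and use $\sum_F|F|^{1/2}\le(Cr^{-k}|W|)^{1/2}$. The result is

$$c_0^2\le C\,\varepsilon(r)\,r^{m-1-k}.$$

If $k\le m-1$, the right-hand side tends to zero, which is impossible. □

**Theorem 5.1** *In* (1.1)*, let $m\ge2$ and $|V|>0$. Suppose that every polynomial of degree at most two agrees on $V$ with $s(x,\cdot)$ for some $x\in R^n$.*

(i) *Every smooth lift of $X$ has dimension at least $m$.*

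(ii) *The same bound holds if, in Definition 2.1, $h$ is allowed to be any $C^3$ function on $R^N\times R^k$ that is concave in $z$ for $\omega\in\Omega$.*

*Proof* (i) We can choose $x$ as an affine function of the polynomial that it represents. Then $(Q_m)$ holds with $\ell_v=s(\cdot,v)$, and Proposition 5.1 applies.

(ii) Choose $\bar z\in Z$ with $s(\pi\bar z,\cdot)=0$ on $V$, and set

$$\bar h(z,\omega)=h(\bar z,\omega)+\nabla_zh(\bar z,\omega)^T(z-\bar z).$$

Its coefficients are $C^2$, and $\bar h\ge h$ by concavity. So $\bar h$ defines a strictly feasible set $\bar Z\supset Z$.

For each $v$, the function $s(\pi z,v)$ attains its minimum value $0$ over $Z$ at $\bar z$. The KKT conditions hold under the Slater condition [10], and they express this function as a nonnegative combination of functions $\bar h(\cdot,\omega_j)$. Hence $\pi(\bar Z)\subset X$. Thus $\bar Z$ is a smooth lift of $X$ with the same index set, and (i) applies. □

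**Corollary 5.1** *For $m\ge2$, the least dimension of a smooth lift of $S^{m+1}_+$ is $m$. In particular, $S^{m+1}_+$ is not an affine image of an affine slice of a finite product whose factors are cones $S^j_+$ with $j\le m$, or cones of nonnegative polynomials on $[0,1]$ of arbitrary degrees.*

*Proof* Property $(Q_m)$ holds with $x(\theta,t)=uu^T$, where $u=(\theta,-t)$, and $\ell_v(M)=(v,1)^TM(v,1)$. Parametrizing the unit sphere of $R^{m+1}$ by $m$ angles gives a lift of dimension $m$.

For the second assertion, pass to the smallest face of the product that contains the slice. This face is linearly isomorphic to a product of the same kind, and the slice meets its relative interior. We would thus obtain a smooth lift of dimension $m-1$. □

We turn to the sharpness of Theorem 4.1. Here the attainers are isolated, and the kernel (5.1) appears only after rescaling and passing to a limit.

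Below, *definable* means globally subanalytic. We use the following facts [4,5]:

- definable relations have definable selections;
- bounded definable functions of one variable have one-sided limits, which are definable in the parameters;
- definable sets admit cylindrical cell decompositions, on whose cells given definable functions are continuous;
- definable maps do not increase dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty definable $Y$.

**Proposition 5.2** *Let $d\ge2$. For $u=(\theta,t)$ and $w=(w',w_d)$ in $(-1,1)^{d-1}\times(-1,1)$, put $\sigma(u,w)=w_d-\theta^Tw'-t$. Suppose that there are points $x_\rho(u)\in X$ and affine functions $\ell_{\rho,w}\ge0$ on $X$, definable in all parameters for $0<\rho<\rho_0$, such that*

$$\lim_{\rho\downarrow0}\ell_{\rho,w}(x_\rho(u))=\sigma(u,w)^2.$$

*Then every analytic lift of $X$ has dimension $k\ge d$.*

*Proof* Choose definable points $z_\rho(u)\in Z$ above $x_\rho(u)$, and definable representations of $\ell_{\rho,w}\circ\pi$ as in Lemma 2.1. The terms of these representations are nonnegative at $z_\rho(u)$, and their sum converges. So the limits

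$$H_j(u,w)=\lim_{\rho\downarrow0}\lambda_j(\rho,w)\,h(z_\rho(u),\omega_j(\rho,w))$$

exist. They are definable and nonnegative, and their sum is $\sigma^2$.

Use $(\theta,w,\sigma)$ as coordinates near the origin, with $\sigma$ last. Take a cell decomposition of the region $\sigma>0$ that is compatible with the sets $\{H_j\ge\sigma^2/(N+1)\}$ and makes all $H_j$ continuous. The lowest cell over an open base cell provides an index $j$, an open box $O$ and $\delta>0$ such that $H_j$ is continuous and

$$\sigma^2/(N+1)\le H_j\le\sigma^2\qquad\text{for }(\theta,w)\in O,\ 0<\sigma<\delta. \tag{5.6}$$

Choose $w^0$ and $\theta_0,\dots,\theta_d$ with $(\theta_i,w^0)\in O$ and with $\theta_1,\dots,\theta_d$ affinely independent. Choose $u_i=(\theta_i,t_i)$ so that $\sigma(u_0,w^0)=\delta/2$ and $\sigma(u_i,w^0)=0$ for $i\ge1$. Then $\sigma_i=\sigma(u_i,w)$, $i=1,\dots,d$, are affine coordinates for $w$. When they are small and positive, (5.6) shows that

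$$y_i(w)=H_j(u_i,w)/H_j(u_0,w)$$

is continuous and lies between $\sigma_i^2/C$ and $C\sigma_i^2$. Take small $0<a<b$ with $Ca^2<b^2/C$. By the Poincaré–Miranda theorem on the cube $a\le\sigma_i\le b$, the image of $y$ contains $[Ca^2,b^2/C]^d$.

Now let $Y\subset R^{1+d}$ be the set of all points

$$\left(\rho,\ \frac{h(z_\rho(u_1),\omega)}{h(z_\rho(u_0),\omega)},\dots,\frac{h(z_\rho(u_d),\omega)}{h(z_\rho(u_0),\omega)}\right)$$

with $0<\rho<\rho_0$, $\omega\in\Omega$ and nonzero denominator. Then $\dim Y\le k+1$. The multiplier $\lambda_j$ cancels in the ratios, so each $(0,y(w))$ lies in $\overline Y\setminus Y$. Hence $d\le\dim(\overline Y\setminus Y)\le k$. □

**Theorem 5.2** *Suppose that the span of $a_1,\dots,a_n$ on $V$ contains all polynomials of degree at most four. Let $\bar x\in X$ have an attainer in the interior of $V$, near which $a_0,\dots,a_n$ are analytic and at which the Hessian of $s(\bar x,\cdot)$ has corank $\kappa$. Then, for every box $B$ centered at $\bar x$, every analytic lift of $X\cap B$ has dimension at least $\min\{m,\kappa+1\}$.*

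*Proof* Put $d=\min\{m,\kappa+1\}$. We may assume that $d\ge2$, that the attainer is $0$, and that the unit vectors $e_1,\dots,e_{d-1}$ lie in the kernel of the Hessian. Write $v'=(v_1,\dots,v_{d-1})$. Fix a small $\varepsilon>0$ and let $s_1(v)=s(\bar x,v)+\varepsilon v_d^2$.

The function $s_1(v',0,0)$ is nonnegative near $0$ and has no quadratic part, so it has no cubic part either. Thus, for some $\alpha>0$,

$$s_1(v',v_d,0)=\alpha v_d^2+O\big(\|v'\|^4+\|v'\|^2|v_d|+\|v'\|v_d^2+|v_d|^3\big). \tag{5.7}$$

For $u=(\theta,t)\in(-1,1)^d$, define

$$A(v)=v-(\rho\,\theta^Tv'+\rho^3t)\,e_d.$$

Let $q$ be the cubic Taylor polynomial of $s_1\circ A-s_1$ at $0$. Its coefficients are analytic in $(\rho,u)$ and are $O(\rho)$. On a small fixed ball $U$ about $0$, and for small $\rho$, we have $A(U)\subset V$ and

$$|s_1\circ A-s_1-q|\le C\rho\|v\|^4. \tag{5.8}$$

Represent quartic polynomials in the span of the $a_i$ by a fixed linear map, and use it to define $x_\rho(u)$ with

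$$s(x_\rho(u),v)=s_1(v)+q(v)+\varepsilon\|v\|^4.$$

For small $\rho$, this function is at least $s_1\circ A\ge0$ on $U$, and at least $\varepsilon\|v\|^4-C\rho>0$ on $V\setminus U$. Hence $x_\rho(u)\in X\cap B$ if first $\varepsilon$ and then $\rho$ is small enough.

At $v=(\rho^2w',\rho^3w_d,0)$ we have $A(v)=(\rho^2w',\rho^3\sigma(u,w),0)$. By (5.7) and (5.8),

$$s(x_\rho(u),v)=\alpha\rho^6\sigma(u,w)^2+O(\rho^7).$$

Proposition 5.2 now applies to $X\cap B$ with $\ell_{\rho,w}=s(\cdot,v)/(\alpha\rho^6)$. □

Theorems 4.1 and 5.2 together give an exact formula.

**Corollary 5.2** *Let* (A1)–(A3) *hold at $\bar x\in X$, and let the span of $a_1,\dots,a_n$ contain all polynomials of degree at most four. Suppose that some attainer $\bar v$ with $c(\bar v)<0$ has corank $\kappa$. Then the least dimension of an analytic lift of $X\cap B$, over all boxes $B$ centered at $\bar x$, is*

$$\min\{m,\kappa+1\}.$$

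## 6 Some examples

**Example 1** Let $X$ be the cone of polynomials of degree at most four that are nonnegative on the unit ball of $R^m$. The polynomial

$$v_1^4+\dots+v_\kappa^4+v_{\kappa+1}^2+\dots+v_m^2$$

has the single attainer $0$, which has corank $\kappa$ and finite multiplicity. By Corollary 5.2, the least local analytic dimension there is $\min\{m,\kappa+1\}$. So each of the values $1,\dots,m$ occurs on the boundary of one cone. The whole cone needs dimension $m$ even among smooth lifts.

**Example 2** The multivariate form of Problems 13 and 14 in [12] has the constraint

$$\sum_{|\alpha|\le D}x_\alpha v^\alpha\ge b(v),\quad\forall\,v\in[0,1]^m.$$

If $b$ is elementary, then (A1) and (A2) hold. Near any feasible point with nondegenerate attainers, this constraint is equivalent to finitely many linear constraints on intervals, with additional variables. This holds for every $m$ and $D$.

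**Example 3** Smoothness, strict feasibility and convexity are each needed for the bound in Proposition 5.1.

(a) If $V$ is a cube, composition with a space-filling curve gives a description of dimension one with continuous data, and it preserves strict feasibility.

(b) Every closed convex set is given by countably many affine inequalities $\ell_i\ge0$. Take nonzero smooth bumps $\varphi_i\ge0$ with disjoint supports in $[0,1]$, and numbers $\varepsilon_i>0$ that decrease fast enough. Then $\sum_i\varepsilon_i\varphi_i(\omega)\ell_i(x)\ge0$ is a $C^\infty$ description of dimension one. It is not strictly feasible.

(c) The nonconvex equation $M=YY^T$ describes $S^{m+1}_+$ without any index set.

**Example 4** In Theorem 4.1, "elementary" cannot be replaced by "analytic". Fix $k$, and let $\mathcal R_k$ be the real field expanded by the restricted analytic functions of $k$ variables. Randriambololona [15] proved that some restricted analytic function $b$ of more variables is not definable in $\mathcal R_k$. By compactness, there is a point $\bar v$ such that $b$ is not definable in $\mathcal R_k$ on any box around $\bar v$.

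After adding a multiple of $\|v\|^2$, we may assume that $b$ is strongly convex on a ball $V$ about $\bar v$. Let $s(x,v)=b(v)+x_0-\sum_ix_iv_i$, and let $\bar x$ correspond to the tangent plane at $\bar v$. Its only attainer is $\bar v$, which has corank zero. For every box $B$ centered at $\bar x$ and all $v$ near $\bar v$,

$$b(v)=\max\Big\{\sum_ix_iv_i-x_0:x\in X\cap B\Big\}.$$

An analytic lift of $X\cap B$ of dimension $k$ would make $b$ definable in $\mathcal R_k$ near $\bar v$. So no such lift exists.

## 7 Final remarks

Additional decision variables cannot, in general, replace index dimensions in a smooth, strictly feasible convex reformulation. The obstruction already occurs for constraints that are quadratic in the index. For strictly feasible linear constraints with elementary data and attainers satisfying (A3), the necessary local dimension is at most one more than the largest corank. Under the hypotheses of Corollary 5.2, this bound, capped at $m$, is exact among analytic lifts.

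Three questions remain open. We do not know whether Theorem 5.2 holds for smooth lifts, or whether finite multiplicity can be dropped from Theorem 4.1. We also have no bounds on the number of additional variables, which would be needed to turn the reduction into a numerical method.
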